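# The Computational Price of Crossing-Free Private Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Soto, Bharath, Reimherr and Slavković release the Fréchet mean of $n$ planar shapes with $k$ landmarks under $\epsilon$-differential privacy, with error of order $k/(n\epsilon)$. They judge sanitized outlines partly by whether these cross themselves. We ask what it costs to guarantee that they do not, when every input outline and the mean itself are simple polygons. With unlimited computation the guarantee is free. For efficient mechanisms it costs almost a factor of $k$: none has error $k^{2-\eta}/(n\epsilon)$, for any $\eta>0$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. This complexity assumption is also necessary. We complement the lower bound with a polynomial-time crossing-free mechanism whose error is $\tilde O(k^3/(n\epsilon))$.

## 1 Introduction

A private summary of structured data should have the same structure as the data. For the boundary of a planar object, the most basic structure is that the curve does not cross itself. Kendall's shape space removes translation, rotation and scale, but it contains self-intersecting polygons, so a mechanism that stays on this manifold can still return an impossible outline.

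Reimherr et al. (2021) introduced the Laplace mechanism on manifolds. Soto et al. (2022) developed the K-norm gradient mechanism there, with error of order $k/(n\epsilon)$ on shape space. On corpus callosum data they observed crossings and loops under landmark-wise noise, while their own mechanism tended to retain the anatomy. Later work treats Gaussian privacy (Jiang et al., 2023), faces (Soto et al., 2024) and inference (Jiang et al., 2026). We know of no guarantee, and no lower bound, for crossing-free release.

Requiring a valid output is known to make some private tasks hard. Dwork et al. (2009) and Ullman and Vadhan (2020) showed this for synthetic data, and Ghazi et al. (2026) for coresets, under cryptographic assumptions. We use their idea that a valid output can be forced to disclose a witness held in the data. Computational gaps in private mean estimation have also been derived from average-case conjectures and low-degree evidence (Georgiev and Hopkins, 2022; Chen et al., 2026). In geometry, Löffler (2011) proved it NP-hard to find a simple polygon whose vertices lie in prescribed regions. Exact hardness does not rule out a repair that loses only a constant factor, which would preserve the rate.

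We ask whether the rate of Soto et al. can be combined with a guarantee against crossings. Our contributions are as follows.

1. We prove that efficient crossing-free mechanisms cannot have error $k^{2-\eta}/(n\epsilon)$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. This covers every efficient combination of noise, rejection and smoothing.
2. We show that the rate $k/(n\epsilon)$ is attainable with unlimited computation, and efficiently if $\mathrm{NP}\subseteq\mathrm{P/poly}$. The gap is therefore equivalent to a worst-case complexity assumption.
3. We give a polynomial-time crossing-free mechanism with error $\tilde O(k^3/(n\epsilon))$. Along the way we show that the nearest simple $k$-gon is NP-hard to approximate within $k^{1-\eta}$, and that repair with an $O(k^2\log k)$ loss takes polynomial time.

## 2 Background

### 2.1 Shape space and simple outlines

A configuration $z\in\mathbb C^k$, $k\ge4$, defines a closed polygon. A polygon or polygonal path is *simple* if its non-adjacent edges are disjoint. This is an open condition and is invariant under similarities.

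Write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the usual norms. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Hermitian product and norm after subtracting centroids. The distance $\rho$ between shapes $[y]$ and $[z]$ is given by $\cos\rho=|\langle y,z\rangle|/(\|y\|\|z\|)$, so

$$\min_{\lambda,\mu\in\mathbb C}\|\lambda y+\mu\mathbf 1-z\|_2=\|z\|\sin\rho. \tag{1}$$

Let $\Pi$ be the orthogonal projection onto the complement of $\mathbf 1$ and $z$. For $\rho<\pi/2$,

$$\exp^{-1}([z],[y])=\omega(y)\,\Pi y,\qquad \omega(y)=\frac{\|z\|\,\rho\cot\rho}{\langle y,z\rangle}. \tag{2}$$

Datasets $D=(x_1,\dots,x_n)$ lie in a public ball $B_r(p_0)$ with $r\le1/4$, which satisfies Assumption 1 of Soto et al. (2022). On this ball the Hessian of $\frac1{2n}\sum_i\rho^2(\cdot,x_i)$ lies between $0.6$ and $1$ (see the proof of their Lemma 1). Hence the Fréchet mean $\bar x$ is the only point of the ball with $\sum_i\exp^{-1}(\bar x,x_i)=0$. It is Lipschitz in the records, and gradient descent computes polynomially many of its bits in polynomial time. Changing one record moves it by at most $5r/n$ (Reimherr et al., 2021, Theorem 2).

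### 2.2 Differential privacy

A mechanism is $\epsilon$-DP if changing one record multiplies the probability of any event by at most $e^\epsilon$. We take $\epsilon\le1$.

**Definition 1.** A dataset in $B_r(p_0)$ is *admissible* if all its records and its Fréchet mean are simple. A mechanism is *crossing-free* if its output $\tilde x$ is always simple. It has *error* $\alpha$ if $\Pr[\rho(\tilde x,\bar x)\le\alpha]\ge2/3$ on every admissible dataset.

Accuracy is required only on admissible datasets, while privacy is required throughout the ball. In computational statements, coordinates and parameters are rational. A family of mechanisms is *efficient* if it is computed by randomized Boolean circuits of size polynomial in the input length. This includes all polynomial-time mechanisms.

## 3 Crossing-free private mean estimation theory

We begin with what can be achieved. The following repair lemma is proved in the Supplemental material.

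**Lemma 1.** *Given $q\in\mathbb C^k$ and $s>0$ such that some simple $p$ has $\|p-q\|_\infty\le s$, one can compute in polynomial time a simple $z$ with $\|z-q\|_\infty=O(sk^2\log k)$.*

**Theorem 1.** *There are $\epsilon$-DP crossing-free mechanisms with*

- (a) *error $O(kr/(n\epsilon))$;*
- (b) *error $O(k^3(\log k)^{3/2}\,r/(n\epsilon))$ and polynomial running time.*

*If $\mathrm{NP}\subseteq\mathrm{P/poly}$, the mechanism in (a) can be made efficient.*

*Proof.* Represent $p_0$ by a centred unit vector. Let $\tau$ be the centred representative of $\bar x$ with $\langle\tau,p_0\rangle=1$. Then $1\le\|\tau\|\le2$. This chart is $(\cos r)^{-2}$-Lipschitz on the ball, so $\tau$ has $\ell_2$-sensitivity at most $\Delta=6r/n$.

Let $q=\tau+\xi$, where $\xi$ has density proportional to $e^{-\epsilon\|\xi\|_2/\Delta}$. This is $\epsilon$-DP. The direction of $\xi$ is uniform, and $\epsilon\|\xi\|_2/\Delta$ has the Gamma$(2k)$ law. So for an absolute constant $C$, with probability at least $0.9$,

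$$\|q-\tau\|_2\le Ck\Delta/\epsilon,\qquad \|q-\tau\|_\infty\le C\sqrt{k\log k}\,\Delta/\epsilon. \tag{3}$$

We post-process $q$, returning a fixed simple polygon whenever a step fails. For (a), return the first simple rational polygon, in a fixed enumeration, within $\ell_2$-distance $2Ck\Delta/\epsilon$ of $q$. For (b), apply Lemma 1 with the second bound in (3). In both cases (1) gives the stated error.

For the last claim, apply Lemma 1 to a rounding of $\tau$, with $s=\Delta k^{-3}$. This shows that some simple polygon of polynomial bit length lies within $O(\Delta)$ of $\tau$. After enlarging $C$, the search in (a) can thus be replaced by an NP search problem.

It remains to generate $q$ with finitely many bits. Replace $\tau$ by a deterministic rational approximation within $\Delta$, and multiply the noise by six. Clip to $[-2,2]^{2k}$ and round to a dyadic grid $Q$ of mesh about $\Delta/k$. The resulting law is $\epsilon/2$-DP.

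Sample this law to total variation $\epsilon/(1000|Q|)$, which takes polynomial time. With probability $1/64$, replace the sample by a uniform point of $Q$. Every probability is then within a factor $1\pm\epsilon/10$ of its value under exact sampling, so the result is $\epsilon$-DP. With a larger $C$, (3) still holds with probability $0.8$. ∎

Our main result is the converse.

**Theorem 2.** *Fix $r\in(0,1/4]$, $\epsilon\in(0,1]$ and $\eta\in(0,1)$. Let $n=n(k)$ be even and polynomially bounded, with $n\epsilon\ge k^{20}$. There are simple shapes $p_0=p_0(k)$ with the following property. If efficient $\epsilon$-DP crossing-free mechanisms on $B_r(p_0)$ have error*

$$\alpha=\frac{k^{2-\eta}\,r}{n\epsilon}$$

*for all large $k$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

The proof uses two lemmas, established in Section 4. An *$N$-formula* is a CNF formula with $N$ variables and $N$ clauses, each clause on four distinct variables. Put $\gamma=2^{-13}N^{-2}$.

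**Lemma 2.** *Let $N$ be large and $m\ge20$ even. From $N$-formulas $\Phi_0,\dots,\Phi_{m-1}$ one can compute a rational path $P^0\in\mathbb C^{k-3}$, where $k=\Theta(mN^4)$ depends only on $m$ and $N$. It satisfies $\|P^0\|_\infty\le2k^{17}$ and has the following properties.*

- (a) *From satisfying assignments of all the formulas one can compute a simple path $P=P^0+\mathrm iw$, with $w$ real and $\|w\|_\infty\le8$. Its first and last vertices have the minimum and maximum real part, respectively.*
- (b) *From any simple path $Y$ with $\|Y-P^0\|_2\le R:=\gamma m^{3/2}/300$ one can compute assignments that satisfy at least $0.9m$ of the formulas.*

*All three computations take polynomial time.*

**Lemma 3.** *Fix $r$. For large $k$ there is a simple shape $p_0$ such that, for even $n$ and $1\le n'\le nk^{-19}$, the following holds with some $\sigma=\Theta(rn'/(n\sqrt k))$. Take any $P$ and $P^0$ from Lemma 2, and form polygons $z$ and $z^0$ by appending the vertices $1,-\mathrm i,-1$ to $\sigma P$ and $\sigma P^0$. Then $[z]$ is the Fréchet mean of an admissible dataset whose first $n-n'$ records depend only on $P^0$.*

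*The records can be computed to polynomially many bits in polynomial time. Polynomially many bits suffice to keep the dataset admissible.*

*Proof of Theorem 2.* Let $N$ be large and even. Let $m=N^K$ for a fixed integer $K>12/\eta$, and put $n'=\lfloor m/(10\epsilon)\rfloor\le nk^{-19}$.

Consider 3-CNF formulas with $N-1$ variables and $N/2$ clauses, each on three distinct variables. By padding, their satisfiability is NP-complete. Let $U$ be any nonempty set of satisfiable formulas of this kind, and fix a witness for each.

Draw $\phi_{j,0}$ and $\phi_{j,1}$, for $0\le j<m$, independently and uniformly from $U$. Form $\Phi_j$ by adding the $N$th variable to every clause of $\phi_{j,0}$, adding its negation to every clause of $\phi_{j,1}$, and taking the conjunction. An assignment whose $N$th variable equals $\beta$ satisfies $\Phi_j$ exactly when it satisfies $\phi_{j,\beta}$.

Draw $b\in\{0,1\}^m$ uniformly, and satisfy $\Phi_j$ using the witness of $\phi_{j,b_j}$. Lemmas 2 and 3 give a dataset $D(b)$. Round it to a fixed polynomial number of bits, so that it is admissible and its mean is within $\alpha$ of $[z]$.

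Run the mechanism on $D(b)$. Fit its output to $z^0$ by least squares as in (1), delete the last three vertices, and divide by $\sigma$. Call the result $Y$. Since $\|z\|\le2$, with probability at least $2/3$,

$$\|Y-P^0\|_2\le\frac{4\alpha}{\sigma}+8\sqrt k=O\big(m^{3/2-\eta}N^{10}+m^{1/2}N^2\big)=o(R).$$

On this event the fitted similarity is nondegenerate, so $Y$ is simple. Lemma 2(b) then gives assignments satisfying at least $0.9m$ of the $\Phi_j$.

Let $\hat b_j$ be the $N$th variable of the $j$th assignment, or $0$ if decoding fails. Given the formulas, $\hat b$ is a function of the mechanism's output alone. The datasets $D(b)$ and $D(0)$ differ in at most $n'$ records. Group privacy and Hoeffding's inequality give the packing bound (cf. Hardt and Talwar, 2010)

$$\Pr\big[\hat b_j=b_j\text{ for at least }0.8m\text{ indices }j\big]\le e^{n'\epsilon}e^{-0.18m}\le\tfrac13. \tag{4}$$

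So with probability at least $1/3$, at least $0.1m$ indices $j$ yield a satisfying assignment of $\phi_{j,1-b_j}$. A uniformly random $j$ does so with probability at least $1/30$.

By averaging, we can fix $j$, $b$, the coins and all formulas other than $\psi=\phi_{j,1-b_j}$, while keeping this probability. The experiment does not need a witness for $\psi$. Hard-wiring the other witnesses therefore gives a polynomial-size circuit that finds satisfying assignments for a $1/30$ fraction of $U$.

We finish with the covering argument of Ko (1983). Start with all satisfiable formulas, remove those solved, and repeat. After $O(N\log N)$ rounds none remain. Running all the circuits and checking their answers decides satisfiability. ∎

**Remark 1.** Privacy enters only through (4), and the proof excludes error $k^{1-\eta}n'r/n$ whenever the probability there is at most $1/3$. Under $(\epsilon,\delta)$-DP with $\delta\le1/10$ this holds for $n'=1$, which excludes error $k^{1-\eta}r/n$. Gaussian noise followed by exhaustive search has error $O(\sqrt{k\log(1/\delta)}\,r/(n\epsilon))$. So a polynomial gap persists under approximate privacy with $\delta=n^{-O(1)}$.

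**Remark 2.** Take all $\Phi_j$ equal to one formula. If it is satisfiable, $z^0$ is within $8\sigma$ of a simple polygon in $\ell_\infty$. Otherwise no simple polygon is within $\sigma R$ in $\ell_2$. Since $R/(8\sqrt k)=\Theta(m/N^4)$, the distance to the nearest simple $k$-gon is NP-hard to approximate within $k^{1-\eta}$, in either norm.

## 4 Hard examples

The hard outline contains a stack of $m$ V-shaped layers, one for each formula. A layer is thinnest when its folds encode a satisfying assignment. A wrongly folded layer is only slightly thicker, but it lifts every layer above it. This accumulation produces the extra factor of $k$.

### 4.1 A single layer

Let $T=4N^2$, $W=28(T+1)$ and $J=\mathbb Z\cap[-W,W]$. For a *knot set* $S\subseteq J$ containing $\pm W$, let $I_Sg$ be the linear interpolant of $g|_S$. The operator $I_S$ is linear, monotone and fixes constants. A polygonal graph with knots $S$ that lies above $g$ must lie above $I_Sg$.

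Let $S_0=J\cap14\mathbb Z$ and $S_1=(J\cap(7+14\mathbb Z))\cup\{\pm W\}$, with operators $I_0$ and $I_1$.

Fix an $N$-formula with clauses $c=0,\dots,N-1$. For each variable $i$, obtain knot sets $A_i$ and $B_i$ from $J$ as follows. Whenever $i$ is the $l$th smallest variable of clause $c$, delete the sites $14c+9-2l$ and $14c+8-2l$, one from each set. Delete the larger site from $B_i$ if the literal is positive, and from $A_i$ otherwise.

For an assignment $\mathbf a$, put $V_i=I_{B_i}I_{A_i}$ if variable $i$ is true, and $V_i=I_{A_i}I_{B_i}$ if it is false. Each factor replaces the value at a deleted site by the average of its two neighbours. The larger site of a literal is processed first exactly when that literal is false. Define

$$f=(I_1I_0)^TI_1|\cdot|,\qquad t(\mathbf a)=\big[(I_0I_1)^TI_0\,V_N\cdots V_1f\big](0).$$

**Lemma 4.** *There is $t_0\le W$, depending only on $N$, with the following properties. If $\mathbf a$ satisfies the formula, then $I_0V_N\cdots V_1f=I_0f$ and $t(\mathbf a)=t_0$. Otherwise $t(\mathbf a)\ge t_0+\gamma$.*

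*Proof.* We use the classical link between chords and martingales (Chacon and Walsh, 1976). Let $X_t$ be the symmetric random walk from $0$ with steps $\pm7$. Interpolation on one lattice splits each kink on the other lattice equally between its two neighbours. Hence

$$f(x)=\mathbb E|x-X_{2T+1}|,\qquad \big[(I_0I_1)^TI_0\,g\big](0)=\mathbb E\,g(X_{2T}).$$

By linearity, it suffices to apply $V_N\cdots V_1$ to $|\cdot-(14c+7)|$. Only the interior sites of the disjoint blocks $[14c'-1,14c'+8]$, $0\le c'<N$, are processed. The function is linear on every block with $c'\ne c$, so only block $c$ can change. Label its sites relative to $14c$.

If clause $c$ is violated, the sites are processed in the order $7,6,\dots,0$. They rise by $1,\frac12,\dots,2^{-7}$.

If its $l$th literal is true, site $8-2l$ is processed before either of its neighbours. The function is linear on $[-1,7]$, so this site does not rise. Then no smaller site rises, and in particular site $0$ does not.

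The only point of $S_0$ in the block is $14c$. With $t_0=\mathbb E|X_{4T+1}|$, we obtain

$$t(\mathbf a)=t_0+2^{-7}\sum_{c\text{ violated}}\Pr[X_{2T+1}=14c+7]\,\Pr[X_{2T}=14c].$$

The first probability is at least half the second. The second is

$$4^{-T}\binom{2T}{T+c}\ge\frac{1-c^2/T}{2\sqrt T}\ge\frac3{16N}.$$

So each violated clause contributes at least $\gamma$. ∎

### 4.2 A stack of layers

*Proof of Lemma 2.* Let $k-3$ be the number of vertices described below, and put $L=k^9$ and $\theta=k^{-3}$. The path consists of *rows* of three kinds, specified by the abscissae of their vertices.

- A *separator* visits $-L,0,L$.
- A *plain row* with knots $S$ visits $-L$, then $S$ in increasing order, then $L$.
- The *folded row* of variable $i$ visits $-L$, then $A_i$ increasing, then $W+1$ twice, then $B_i$ decreasing, then $-W-1$ twice, then $J$ increasing, then $L$.

A folded row has three monotone *strands*, with knots $A_i$, $B_i$ and $J$, joined by two vertical edges. Every other row is a single strand.

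Layer $j$ is built from $\Phi_j$. From bottom to top it consists of:

1. a separator;
2. $2T+1$ plain rows with knots $S_1,S_0,\dots,S_1$;
3. the *middle rows*: for $i=1,\dots,N$, a plain row with knots $J$ followed by the folded row of variable $i$;
4. $2T+1$ plain rows with knots $S_0,S_1,\dots,S_0$.

Stack the layers in order and add one more separator on top. Join consecutive rows by edges, alternately at $L$ and at $-L$. The number of rows is odd, so the path starts at $-L$ and ends at $L$. Counting vertices gives $k=\Theta(mN^4)$, and $k\ge mW$.

**Heights.** Suppose that satisfying assignments are given. Order the strands of a folded row upwards as $A_i,B_i,J$ if variable $i$ is true, and in reverse if it is false.

Give separator $j$ the *profile* $jt_0+|x|$. Give each other strand of layer $j$, with knots $S$, the profile $I_Sg$, where $g$ is the profile just below it. Continue this by $jt_0+|x|$ outside $[-W,W]$. Place the vertices of the $\nu$th strand $\nu\theta$ above its profile, except that both ends of the $\ell$th row are placed at height $L+\ell k^3$. Finally map $(x,y)\mapsto k^8x+\mathrm iy$. This defines $P$.

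Define $P^0$ in the same way, but give all middle strands of layer $j$ the profile $jt_0+f$, in any fixed order. This requires no assignments. In the rest of the proof we use the coordinates $(x,y)$.

**Part (a).** The profiles are convex and $1$-Lipschitz. Within a layer they are nondecreasing upwards, since chords lie above a convex function. By Lemma 4 the top profile of layer $j$ equals $(j+1)t_0$ at $0$, so it nowhere exceeds the next separator's profile.

Each row end is within $k^4$ of its shifted profile. Over $|x|\le W+1$, each strand is therefore within $(W+1)k^4/L<\theta/3$ of its shifted profile. So the strands are strictly ordered there, and each fold edge joins two consecutive strands. On either side of this range every row is one segment, and the rows have the same order at both ends of these segments. Hence $P$ is simple.

By Lemma 4, $P$ and $P^0$ differ only in the middle rows. There the profiles lie between $jt_0+f$ and $jt_0+I_0f\le jt_0+f+7$. Thus $\|w\|_\infty\le8$.

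**Part (b).** Since $R\le k^2$, each vertex of $Y$ has moved at most $k^2$ vertically and $k^{-6}$ horizontally. Each strand is still a graph over $[-W,W]$, with slopes at most $3k^2$ in absolute value. The strands are disjoint, so they are totally ordered there.

The rows have their prescribed order. Indeed, row $\ell$ meets the line $x=L-1$ once, within $2k^2$ of height $L+\ell k^3$. Of two consecutive rows, at least one is a graph that splits the strip $|x|\le L-1$. The other meets the strip in a connected set, and so stays on one side.

Define $\mathbf a_j$ by declaring variable $i$ true if strand $A_i$ lies below strand $B_i$ in layer $j$. The position of the third strand is irrelevant, since $I_J$ is the identity on $J$.

Between consecutive knots, a non-separator strand $g$ is within $6k^{-4}$ of a linear function. If $g^-$ is the strand just below it, then on $J$

$$g\ge I_Sg-\theta\ge I_Sg^--\theta .$$

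Separator $j$ has slopes $\pm1+O(k^{-5})$. On $J$ it is therefore within $\theta$ of $h_j+|x|$, where $h_j$ is the height of its apex. Chaining these inequalities through layer $j$, which has $\nu_j$ strands, gives

$$h_{j+1}\ge h_j+t(\mathbf a_j)-(\nu_j+1)\theta.$$

Let $d_j$ be the vertical displacement of apex $j$ from its position in $P^0$. Call $j$ *failed* if $\mathbf a_j$ violates $\Phi_j$. For failed $j$ and any $j'>j$, Lemma 4 gives

$$d_{j'}-d_j\ge\gamma-3k\theta\ge\gamma/2.$$

If $p\ge m/10$ layers failed, we would have

$$\|Y-P^0\|_2^2\ge\sum_jd_j^2\ge\frac{\gamma^2}{4}\cdot\frac{p^3-p}{12}>R^2,$$

a contradiction. ∎

### 4.3 A dataset of simple outlines

The records that carry the witnesses must magnify $w$ by the factor $n/n'$ and remain simple. We make them monotone along the path, so that vertical perturbations cannot create crossings.

*Proof of Lemma 3.* Choose a power of two $\kappa$ with $a:=\kappa\sqrt k\in[c_0r,2c_0r]$, where $c_0$ is a small absolute constant. Put $\sigma=\kappa n'/(8n)$. The path vertices of $z$ and $z^0$ have modulus at most $\kappa k^{-2}$. The vector $v=(n/n')(z-z^0)$ is purely imaginary, with $\|v\|_\infty\le\kappa$ and $\|v\|\le a$.

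The polygon $z$ is simple. Indeed, the edges from the ends of the path to $\pm1$ immediately leave the vertical strip containing it, and the other two new edges are far from it.

Let $z_*=(0,\dots,0,1,-\mathrm i,-1)$. Let $u$ move in equal steps from $-\kappa(1+\mathrm i)$ to $\kappa(1+\mathrm i)$ over the first $k-3$ coordinates, and vanish on the last three. Then $\langle u,z_*\rangle=0$ and $\|u\|\le2a$. In both polygons $z_*\pm u$, non-adjacent edges are $\Omega(ak^{-3/2})$ apart. Put $p_0=[z_*+u]$.

Let $u'=u-\zeta z^0$ be the component of $u$ orthogonal to $z^0$, so that $\zeta=O(ak^{-2})$. The polygons $q_\pm=z^0\pm u'$ are within $O(ak^{-2})$ of $z_*\pm u$ in $\ell_\infty$, and so are simple. The dataset consists of $n/2$ copies of $q_-$, then $n/2-n'$ copies of $q_+$, then $n'$ copies of a record $q_*$ that we now determine.

Use (2) at the base point $z$, and write $\omega_\pm=\omega(q_\pm)$. At the base point $z^0$ these two weights would be equal, because $u'\perp z^0$. Their derivatives in the base point are $O(1)$, so $\omega_+-\omega_-=O(an'/n)$. Also $\omega_\pm\|z\|=1+O(a)$ and $\Pi q_\pm=\Pi(\pm u'-\frac{n'}{n}v)$.

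The gradient vanishes at $[z]$ exactly when

$$\exp^{-1}([z],[q_*])=\Big(\omega_++\frac{n}{2n'}(\omega_--\omega_+)\Big)\Pi u'+\Big(\frac{\omega_++\omega_-}{2}-\frac{n'}{n}\omega_+\Big)\Pi v.$$

Both coefficients are $(1+O(a))/\|z\|$. Call the right side $\xi$, and take $[q_*]=\big[\cos\|\xi\|\,z/\|z\|+\sin\|\xi\|\,\xi/\|\xi\|\big]$. After a complex rescaling and a translation,

$$q_*=\lambda_1z+\lambda_2u'+v,\qquad \lambda_1,\lambda_2=1+O(a).$$

On the path vertices, $q_*=\lambda_2u+v+O(\kappa k^{-2})$. Since $v$ is imaginary, the real parts increase by at least $\kappa/k$ at each step. The last three vertices are $\lambda_3(1,-\mathrm i,-1)$ with $\lambda_3=1+O(a)$. So the chain from $-\lambda_3$ through the path to $\lambda_3$ is strictly monotone, and the other two edges close it up below. Hence $q_*$ is simple.

For small $c_0$, all records and $[z]$ lie within $r/2$ of $p_0$, so $[z]$ is the mean. Finally, the records are simple with an inverse-polynomial margin. The polygon $z$ is rational of polynomial bit length, so it is simple with margin $2^{-\mathrm{poly}}$. As the mean is Lipschitz in the records, rounding to polynomially many bits preserves admissibility. ∎

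## 5 Conclusions and future work

A crossing-free private mean can have the accuracy obtained by Soto et al. (2022). It can be produced efficiently, in all cases, if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. Otherwise the best exponent of $k$ for efficient mechanisms lies between $2$ and $3$. We have not determined it.

The lower bound is a worst-case statement. It uses large samples, and a mean outline with many nearly touching strands. If the non-adjacent edges of the mean are farther apart than twice the second bound in (3), the noisy polygon is already simple with high probability. Rates that interpolate between these two cases remain open, as does the corresponding question for surfaces.

# Supplemental material

## A Proof of Lemma 1

We first find a simple curve near $q$ and then straighten it. We use three published results.

- **(F1)** Take a plane graph with its vertices thickened to discs and its edges to corridors. Given a closed walk in it, one can find in polynomial time a simple closed curve that follows the walk, if one exists (Cortese et al., 2009; Akitaya et al., 2019, Theorem 1).
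- **(F2)** Suppose a piecewise linear map of a triangulated convex polygon fixes the boundary, and sends each interior vertex to a strictly positive convex combination of its neighbours' images. Then it is a homeomorphism (Tutte's theorem, in the form of Floater, 2003).
- **(F3)** A plane drawing with $x$-monotone edges can be made straight-line while keeping all abscissae and all above–below relations between vertices and edges (Pach and Tóth, 2004).

### A.1 Straightening

The next lemma is a quantitative counterpart of the infinitesimal straightening in Chang et al. (2015, Theorem 2.1).

Let $\Gamma$ be a crossing-free piecewise linear drawing of a cycle with at least three nodes. Suppose the nodes have distinct abscissae $x_v$, and each edge is the graph of a function. Write $v\succ e$ or $v\prec e$ if node $v$ lies vertically above or below edge $e$. For a vector $y$ of heights, let $e_y$ be the linear function that takes these heights at the ends of $e$.

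**Lemma 5.** *Let $\beta_v,\beta_e\ge0$ have total sum $B$. Suppose $y_v\ge e_y(x_v)-\beta_v-\beta_e$ whenever $v\succ e$, and $y_v\le e_y(x_v)+\beta_v+\beta_e$ whenever $v\prec e$. Then some $y'$ with $\|y'-y\|_\infty\le B$ satisfies these inequalities with every $\beta$ replaced by $0$.*

*Proof.* Enclose $\Gamma$ and all points $(x_v,y_v)$ in the interior of a square $[-M,M]^2$. From each node $v$, draw vertical segments down and up to the first edge or side that they meet. Call these $e^-(v)$ and $e^+(v)$, and call the ends of the segments *feet*. The two horizontal sides keep their heights $\mp M$.

By Brouwer's theorem there is $y'$, with entries in $[-M,M]$, such that for every $v$

$$y'_v=\operatorname{median}\big(y_v,\ e^-(v)_{y'}(x_v),\ e^+(v)_{y'}(x_v)\big). \tag{5}$$

Triangulate the figure without adding vertices. Let $\varphi$ be the piecewise linear map that fixes the boundary, preserves abscissae, and sends each edge $e$ to the graph of $e_{y'}$. By (5), the image of a node is a convex combination of the images of its two feet. The image of any other interior vertex is a strict convex combination of the images of its two neighbours along its edge.

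The random walk with these weights can reach the boundary from every vertex: step to a foot, move right to the next node, and repeat. So the linear system defining $\varphi$ from the weights is nonsingular. Perturb the weights so that all neighbours have positive weight. By (F2), $\varphi$ is a limit of orientation-preserving homeomorphisms on the same triangulation. Its Jacobian is thus nonnegative, which means that it is nondecreasing on vertical lines. This gives the required inequalities.

Now suppose $y'_v>y_v$. By (5), $y'_v=e_{y'}(x_v)$ for $e=e^-(v)$, and $e$ is an edge of $\Gamma$. So some end $u$ of $e$ satisfies

$$y'_v-y_v\le(y'_u-y_u)+\beta_v+\beta_e.$$

Repeat from $u$ as long as the difference is positive. Each edge encountered lies below the previous one over a common open interval.

That relation has no cycles. In a shortest cycle, take the edge whose right end is leftmost. Its two neighbours in the cycle are both present, and ordered, just to the left of that end, so the edge could be skipped.

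Hence no edge or node repeats, and $y'_v-y_v\le B$. The lower bound is symmetric. ∎

### A.2 The repair algorithm

**Slopes.** For an edge $e$ of $q$, let $\ell_e$ be its line and put $\lambda_e=1+|\text{slope of }\ell_e|$. Edges of length zero count as horizontal.

Consider the shears $(x,y)\mapsto(x+ty,y)$ with $t\in\{1,\dots,4k\}/(4k)$. After the shear, a non-horizontal edge has slope $1/(t-t_e)$ for some $t_e$. Discard the at most $2k$ values of $t$ that are closer than $1/(4k)$ to some $t_e$. Over the remaining values, each $\lambda_e$ has average $O(\log k)$. These shears preserve simplicity and distort distances by at most a factor of $2$. So we may assume

$$\Lambda:=\sum_e\lambda_e=O(k\log k).$$

**Columns.** Take the union of the closed intervals of radius $2s$ about the abscissae of $q$. The vertical strips over its components are *columns*, and their boundary lines are *walls*. Each column has width at most $4ks$. Corresponding vertices of $p$ and $q$ lie in the interior of the same column.

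A *run* is a maximal sequence of cyclically consecutive vertices in one column. For a run $v$, let $y_v$ be the height of one of its vertices. Put $\beta_v=4ks\sum\lambda_e$, summed over the edges with an end in $v$. Then $\sum_v\beta_v\le8ks\Lambda$. The vertices of $v$ are within $\beta_v$ of height $y_v$. Over the whole column, so are the lines of the two edges that leave $v$.

If there are at most two runs, take a strictly convex curve through one vertex of each. Place the vertices in order on this curve, each near the point chosen for its run. This proves the lemma in that case, so assume that there are at least three runs.

**Gates.** An edge $e$ crosses the same walls in $p$ as in $q$, at heights that differ by at most $s\lambda_e$. On each wall, take the union of the intervals of radius $s\lambda_e$ about the crossings of $q$. Call its components *gates*. Each gate has length at most $2s\Lambda$.

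Apply (F1), with the strips between consecutive walls as discs and the gates as corridors, to the walk traced by $q$. The polygon $p$ shows that a solution exists. We obtain a simple closed curve that passes through the same sequence of gates as $q$.

Redraw this curve in each strip, keeping its order along the walls. An arc joining opposite walls carries at most one run, and becomes a segment. An arc returning to the same wall carries exactly one run, and becomes two segments that meet at a tip close to that wall. Keep each tip in the adjacent half of the column, and draw inner arcs sufficiently flatter than those enclosing them.

Represent each run by a node on its arc, at the tip if there is one, and give the nodes distinct abscissae. The result is a drawing $\Gamma$ as in Section A.1, of polynomial bit length.

**Violations.** Suppose $v\succ e$, where $e$ joins the runs $u$ and $u'$, and put $\beta^*=\beta_u+\beta_{u'}$. Then $|e_y-\ell_e|\le\beta^*$ over the range of $e$.

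In the column of $v$, consider the arc through $v$ and the arc through the point of $e$ below $v$. They meet a common vertical line, so they reach a common wall. Follow both monotonically to that wall. The first arrives above the second.

The first arrives along an edge $e_1$ incident to $v$. The second arrives along an edge $e_2$, which either equals $e$ or shares a node with $e$ in this column. At the wall we therefore have

$$\ell_{e_1}\ge\ell_{e_2}-2s\Lambda,\qquad|\ell_{e_1}-y_v|\le\beta_v,\qquad|\ell_{e_2}-\ell_e(x_v)|\le2\beta^*.$$

The case $v\prec e$ is symmetric. So Lemma 5 applies with $\beta_e=2s\Lambda+3\beta^*$, and $B\le58ks\Lambda$.

**Output.** The inequalities in the conclusion of Lemma 5 are homogeneous, and by (F3) they have a strict solution. Adding a small multiple of it to $y'$ gives a strict solution within $2B$ of $y$. Linear programming finds a rational one.

The resulting straight-line cycle is simple. Indeed, two edges with overlapping ranges are in the same order at both ends of the overlap, and strictly so except at a shared node. Insert the remaining vertices of each run on its outgoing edge, within $s$ of the node, and undo the shear. Every vertex has moved by $O(ks\Lambda)=O(sk^2\log k)$. ∎
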